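# Differential Inclusions in the Weak Topology of a Separable Reflexive Banach Space: Solution Sets and the Role of Convexity

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Fix $1<p<\infty$ and a real separable reflexive Banach space $\mathcal X$, written $\mathcal X_w$ or $\mathcal X_s$ when it carries the weak or the strong topology. For a correspondence $\Gamma:[0,T]\times\mathcal X\twoheadrightarrow\mathcal X$ and $a\in\mathcal X$, we write $\Delta(a)$ for the set of $x\in\mathcal W^{1,p}([0,T],\mathcal X)$ such that

$$(*)\qquad \dot x(t)\in\Gamma(t,x(t))\ \text{ a.e.},\qquad x(0)=a .$$

The Sobolev space always carries its weak topology. We put $\Delta(A)=\bigcup_{a\in A}\Delta(a)$, and call $R(a)=\{x(T)\mid x\in\Delta(a)\}$ the *attainable set*.

Maruyama [16] studied variational problems with the constraint $x\in\Delta(a)$. He took $\Gamma$ to be convex-valued and upper hemi-continuous (u.h.c.) from $\mathcal X_w$ to $\mathcal X_w$; see Assumptions 1–4 below. He proved that $\Delta$ is then u.h.c. with non-empty compact values. He also singled out convexity as a serious restriction which he saw no easy way to remove. His theorem raises two problems:

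(i) to determine all the solution sets, together with their initial and terminal values, which these assumptions allow;

(ii) to decide whether convexity can be exchanged for continuity, as it can in $\mathbb R^n$ by Filippov's theorem [8].

We solve (i) completely when $\dim\mathcal X=\infty$. Over any weakly compact set $A$, the initial value map $\Delta(A)\to A$ has a certain approximate retraction property (Theorem 1). This is the only restriction: the terminal value map is an arbitrary continuous map, and every possibility is realized by a single-valued weakly continuous equation (Theorem 2). Recall that an *$R_\delta$-set* is the intersection of a decreasing sequence of compact metrizable absolute retracts. For a single initial point, the result reads as follows.

> If $\dim\mathcal X=\infty$, the solution sets are, up to homeomorphism, exactly the $R_\delta$-sets, and the attainable sets are exactly the continuous images of $R_\delta$-sets in $\mathcal X_w$.

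The same criterion characterizes the one-dimensional attainable sets in $\mathbb R^n$ for $n\ge4$ (Theorem 3).

We answer (ii) for bounded, jointly lower hemi-continuous (l.h.c.) correspondences and all combinations of weak and strong topologies (Theorem 4). Solutions exist if the domain has the weak topology and the values are closed in the topology used on the range. Every other combination fails whenever $\dim\mathcal X=\infty$, even if Maruyama's theorem applies to the convexified inclusion.

The $R_\delta$ property of solution sets goes back to Aronszajn [3]; for inclusions see De Blasi–Myjak [4]. Theorem 1 is their argument with a parameter, and our contribution to (i) is the converse.

Attainable sets of continuous equations in $\mathbb R^n$ are called *funnel sections*, and their classification is a problem of Pugh [18]. He showed that a spiral with its limit circle is not a funnel section, whereas every continuum with complement diffeomorphic to $\mathbb R^n\setminus\{0\}$ is one. Rogers [21] obtained shape-theoretic restrictions. Pugh and Wu [19] gave further sufficient conditions and asked whether the property is topological. Theorem 3 shows that it is for curves when $n\ge4$; we make no claim about the other finite-dimensional cases. Garay [10] treated strongly continuous equations in Banach spaces, where even connectedness is lost.

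For (ii), see Tateishi [22] in Hilbert space, and De Blasi–Pianigiani [5], whose Baire category method uses convex hulls with non-empty interior. The classical equations without solutions of Dieudonné [6] and Godunov [11] do not decide (ii), since they lie outside Maruyama's hypotheses.

The standard results that we use are stated in the Appendix.

## 2 A Structure Theorem in $\mathcal W^{1,p}([0,T],\mathcal X)$

The hypotheses of [16] are the following.

**Assumption 1.** Each $\Gamma(t,x)$ is non-empty, convex and weakly compact.

**Assumption 2.** Each $\Gamma(t,\cdot):\mathcal X_w\twoheadrightarrow\mathcal X_w$ is u.h.c.

**Assumption 3.** Each $\Gamma(\cdot,x)$ has a (Lebesgue $\otimes$ Borel)-measurable graph.

**Assumption 4.** There is $\psi\in\mathcal L^p([0,T])$ with $\|v\|\le\psi(t)$ whenever $v\in\Gamma(t,x)$.

Fix a biorthogonal system $(e_i,\xi_i)$ as in Fact 1, and put

$$\|x\|_0^2=\sum_i2^{-i}\xi_i(x)^2 .$$

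This is an inner product norm, dominated by $\|\cdot\|$. It induces the weak topology on bounded sets.

A *compactum* is a non-empty compact metrizable space. A *convex compactum* is one which is a convex subset of a locally convex space, such as $Q=[0,1]^{\mathbb N}$. If $\pi:G\to A$ is a continuous map of compacta, we can embed $G$ in $A\times C$, with $C$ a convex compactum, so that $\pi$ becomes the first projection. One can always take $C=Q$.

**DEFINITION.** The map $\pi$ is an *$R_\delta$-family* if, for every neighborhood $N$ of $G$ in $A\times C$, there is a continuous $r:A\times C\to C$ such that

$$r(a,y)=y\ \text{ on }G,\qquad (a,r(a,y))\in N\ \text{ for all }(a,y)\in A\times C .$$

This is a form of Ancel's slice-triviality [1]. It does not depend on the embedding. Indeed, the homeomorphism between two copies of $G$ and its inverse extend to fibre-preserving maps of the ambient products (Fact 2), and we may compose $(a,y)\mapsto(a,r(a,y))$ with these extensions.

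When $A$ is a point, the condition says exactly that $G$ is an $R_\delta$-set. If $G$ is a decreasing intersection of absolute retracts in $Q$, the retractions onto them serve as $r$. Conversely, a linear contraction followed by $r$ contracts $G$ in $N$, and Fact 3 applies.

In the rest of this section Assumptions 1–4 hold, and $A\subset\mathcal X_w$ is non-empty and compact. Put

$$Y=\{y\in\mathcal W^{1,p}\mid y(0)=0,\ \|\dot y(t)\|\le\psi(t)\text{ a.e.}\}.$$

This is a convex compactum whose topology is given by $\max_t\|y(t)\|_0$ ([16], Theorem 1 and Lemma 2). Let $B$ be a closed ball containing all the points $a+y(t)$ with $a\in A$ and $y\in Y$.

**LEMMA 1.** Let $(a_k,y_k)\to(a,y)$ in $A\times Y$, and let $\varepsilon_k\to0$. Suppose that $x_k=a_k+y_k$ satisfies

$$\dot x_k(t)\in\operatorname{co}\bigcup\{\Gamma(t,b)\mid b\in B,\ \|b-x_k(t)\|_0\le\varepsilon_k\}\quad\text{a.e.}$$

Then $x=a+y$ belongs to $\Delta(a)$.

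*Proof.* Let $\eta\in\mathcal X'$. For almost every $t$,

$$\eta(\dot x(t))\le\limsup_k\eta(\dot x_k(t))\le\max\eta\bigl(\Gamma(t,x(t))\bigr).$$

The first inequality follows from weak convergence and Fatou's lemma, and the second from Assumption 2. Let $\eta$ run through a countable dense set and use Assumption 1. □

**THEOREM 1.** Under Assumptions 1–4, $\Delta(A)$ is a compactum, and the map $x\mapsto x(0)$ from $\Delta(A)$ to $A$ is an $R_\delta$-family.

*Proof.* Identify $\Delta(A)$ with $G=\{(a,y)\in A\times Y\mid a+y\in\Delta(a)\}$. It is non-empty by [16] and closed by Lemma 1.

For each $k$, choose finitely many $b_j\in B$ and a $\|\cdot\|_0$-Lipschitz partition of unity $(\lambda_j)$ on $B$, with $\lambda_j(x)=0$ when $\|x-b_j\|_0\ge1/k$. Extend the $\lambda_j$ to $\mathcal X$ by the $\|\cdot\|_0$-nearest point map onto $B$. Take measurable selections $\gamma_j$ of $\Gamma(\cdot,b_j)$, and put

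$$f_k(t,x)=\sum_j\lambda_j(x)\gamma_j(t).$$

Then $\|f_k(t,x)\|\le\psi(t)$ and $\|f_k(t,x)-f_k(t,x')\|\le L_k\psi(t)\|x-x'\|_0$ for some constant $L_k$.

Define $H_k(s,a,y)\in Y$ by requiring that $a+H_k(s,a,y)$ agree with $a+y$ on $[0,s]$ and solve $\dot x=f_k(t,x)$ on $[s,T]$. By Gronwall's inequality, $H_k$ is continuous on $[0,T]\times A\times Y$.

Let $N\supset G$ be open. For large $k$ we have

$$(a,H_k(s,a,y))\in N\quad\text{whenever }(a,y)\in G\text{ or }s=0 .$$

Otherwise compactness and Lemma 1 would give a point of $G$ outside $N$. Fix such a $k$. By compactness, the same relation holds for all $s$ and all $(a,y)$ in some open $N'\supset G$. Choose a continuous $s:A\times Y\to[0,T]$ equal to $T$ on $G$ and to $0$ outside $N'$. Then $r(a,y)=H_k(s(a,y),a,y)$ is as required. □

## 3 Differential Equations (1)

We first work in $\mathbb R^{\mathbb N}$ with the product topology. A *system* is a continuous $F:[0,1]\times\mathbb R^{\mathbb N}\to\mathbb R^{\mathbb N}$ which vanishes at $t=0,1$ and has each coordinate $F_i$ bounded. The equation $\dot y=F(t,y)$ is understood coordinatewise. After a rescaling of time, finitely many systems can be run one after another.

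Let $G$ be a compactum and let $u,v:G\to\mathbb R^{\mathbb N}$ be continuous. A system *carries $u$ to $v$* if, for each $z\in G$, the solution starting at $u(z)$ is unique and ends at $v(z)$.

The basic move is a dynamical version of Klee's trick [15]. Suppose that $u_I=(u_i)_{i\in I}$ is injective for some $I\subset\mathbb N$, and that $v_I=u_I$. Tietze's theorem gives continuous $\varphi_i:\mathbb R^I\to\mathbb R$ with

$$\varphi_i\circ u_I=v_i-u_i,\qquad \sup|\varphi_i|=\max|v_i-u_i| .$$

Put $F_i(t,y)=\beta(t)\varphi_i(y_I)$, where $\beta\ge0$ is continuous, has integral $1$ and vanishes at $0$ and $1$. Along any solution $y_I$ is constant, so this system carries $u$ to $v$. We call it a *shear with label $I$*. The same construction works in $\mathbb R^n$.

**LEMMA 2.** Every injective continuous $u:G\to\mathbb R^{\mathbb N}$ can be carried to every continuous $v:G\to\mathbb R^{\mathbb N}$.

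*Proof.* Split $\mathbb N$ into infinite blocks $I_0,I_1,\dots$. Choose a map $i:I_0\to\mathbb N\setminus I_0$ taking each value infinitely often. For $j\in I_0$ put $m_j=j(1+\max|u_j|)$, and let $\chi_j$ be a bounded continuous function equal to the identity on the range of $u_{i(j)}$. The system

$$\dot y_j=\beta(t)\,m_j\chi_j(y_{i(j)})\quad(j\in I_0),\qquad \dot y_j=0\quad(j\notin I_0)$$

carries $u$ to a map $u^0$ with $u^0_j=u_j+m_ju_{i(j)}$ for $j\in I_0$. As $j\to\infty$ with $i(j)=l$, we have $u^0_j/m_j\to u_l$. Hence $u^0_{I_0}$ determines every $u_l$ with $l\notin I_0$, and then all of $u$. So $u^0_{I_0}$ is injective.

For $k\ge1$, let $u^k$ agree with $v$ on the blocks before $I_k$, with some embedding $G\to\mathbb R^{I_k}$ on $I_k$, and with $u^0$ on the later blocks. For each $k\ge0$, two shears carry $u^k$ to $u^{k+1}$. The first has label $I_k$ and moves only the block $I_{k+1}$. The second has label $I_{k+1}$ and moves only $I_k$.

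Run this pair on $[1-2^{-k},1-2^{-k-1}]$. Each coordinate is moved at most twice, so the result is a system. It carries $u^0$ to $v$. □

The next lemma creates the non-uniqueness. We split the coordinates into infinite blocks and write a point as $(y^0,y^1,\dots)$ with $y^k\in\mathbb R^{\mathbb N}$.

**LEMMA 3.** Let $A\subset\mathbb R^{\mathbb N}$ be a compactum, and let $G\subset A\times Q$ be an $R_\delta$-family over $A$. There is a system such that, for every $a\in A$, evaluation at $t=1$ is a bijection from the solutions starting at $(a,0,0,\dots)$ onto

$$\{(a,y,y,\dots)\mid(a,y)\in G\}.$$

*Proof.* In the Definition we may arrange that $r(a,y)=y$ on a whole neighborhood of $G$. Indeed, for open $N$, the points $(a,y)$ for which the segment $\{a\}\times[y,r(a,y)]$ lies in $N$ form an open set containing $G$. Replace $r$ by $\chi y+(1-\chi)r$, where the continuous function $0\le\chi\le1$ is supported in this set and equals $1$ near $G$.

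We can therefore choose inductively open sets $N_1\supset N_2\supset\cdots$ with intersection $G$, and continuous maps $r_k:A\times Q\to Q$, such that

$$(a,r_k(a,y))\in N_k\ \text{ everywhere},\qquad r_k(a,y)=y\ \text{ on }N_{k+1}.$$

Extend $r_k$ to a continuous map $\mathbb R^{\mathbb N}\times\mathbb R^{\mathbb N}\to Q$. Let $\beta_k\ge0$ be continuous, with integral $1$, and zero outside $(2^{-k},2^{-k+1})$. Consider the system

$$\dot y^0=0,\qquad \dot y^k=\beta_k(t)\,r_k(y^0,y^{k+1})\quad(k\ge1).$$

The block $y^k$ moves only after $y^{k+1}$ has reached its final value. Thus the solutions starting at $(a,0,0,\dots)$ correspond bijectively, through their final values, to the sequences $(c_k)$ with $c_k=r_k(a,c_{k+1})$ for all $k$.

In such a sequence every $c_k$ lies in $Q$. Hence $(a,c_k)\in N_k$ for all $k$, and therefore $c_k=c_{k+1}$. The common value $y$ satisfies $(a,y)\in\bigcap N_k=G$. Conversely, every such $y$ gives a constant sequence of this kind. □

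## 4 Differential Equations (2)

We now pass to $\mathcal X$. The initial and terminal sets may be balls, so no coordinate directions need be free, and velocities must be bounded in norm. We meet both difficulties by compressing the space with a compact operator, running a system in the compressed picture, and then undoing the compression.

**THEOREM 2.** Suppose that $\dim\mathcal X=\infty$. Let $A\subset\mathcal X_w$ be non-empty and compact, let $G$ be a compactum, and let $\pi:G\to A$ and $g:G\to\mathcal X_w$ be continuous. The following are equivalent.

(a) The map $\pi$ is an $R_\delta$-family.

(b) For some $\Gamma$ satisfying Assumptions 1–4, there is a homeomorphism $z\mapsto x_z$ of $G$ onto $\Delta(A)$ with $x_z(0)=\pi(z)$ and $x_z(T)=g(z)$.

(c) Statement (b) holds with $\Gamma=\{f\}$, where $f:[0,T]\times\mathcal X_w\to\mathcal X_w$ is bounded and continuous.

*Proof.* Clearly (c) implies (b), and (b) implies (a) by Theorem 1. Assume (a). We may take $T=3$.

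1° *A system.* Write $\xi=(\xi_i):\mathcal X\to\mathbb R^{\mathbb N}$, and regard $G$ as a subset of $A\times Q$. We run three systems in succession:

- one which carries $\xi|_A$ to $a\mapsto(\xi(a),0,0,\dots)$, by Lemma 2;
- the system of Lemma 3;
- one which carries $(a,y)\mapsto(\xi(a),y,y,\dots)$ to $\xi\circ g$, by Lemma 2.

This gives a system $F$ whose solutions starting in $\xi(A)$ correspond bijectively to the points $z\in G$. The solution $y_z$ goes from $\xi(\pi(z))$ to $\xi(g(z))$. Moreover, $z$ is a continuous function of $y_z(t_*)$, where $t_*$ is the time at which the second system ends.

2° *The field.* Choose $0<d_i<1$ with $\sum_id_i(1+\sup|F_i|)\|e_i\|<\infty$, and put

$$Dx=\sum_id_i\xi_i(x)e_i .$$

Let $\theta:[0,3]\to[0,1]$ be $C^1$, with $\theta(0)=\theta(3)=1$ and $\theta=0$ on $[1,2]$. Put $D_t=D+\theta(t)(I-D)$. Then

$$\xi_i(D_tx)=\delta_i(t)\xi_i(x),\qquad \delta_i(t)=d_i+\theta(t)(1-d_i)\in(0,1],$$

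so each $D_t$ is injective.

Let $B$ be a closed ball containing $A$ and $g(G)$. The function $b\mapsto\|x-D_tb\|_0^2$ is strictly convex and weakly continuous on $B$. It therefore has a unique minimizer $b(t,x)\in B$. By compactness and uniqueness, $b(t,x)$ is continuous from $[0,3]\times(\mathcal X,\|\cdot\|_0)$ to $B_w$. Define

$$f(t,x)=\begin{cases}\dot\theta(t)\,(I-D)\,b(t,x),&t\in[0,1]\cup[2,3],\\[4pt] \sum_id_i\,F_i\bigl(t-1,(\xi_j(x)/d_j)_j\bigr)\,e_i,&t\in[1,2].\end{cases}$$

Both expressions vanish at $t=1,2$. The field is bounded, and it is continuous from $[0,3]\times(\mathcal X,\|\cdot\|_0)$ to $\mathcal X_w$.

3° *The outer intervals.* On either $[0,1]$ or $[2,3]$, the curve $D_tb_0$ is a solution for every $b_0\in B$. We show that any solution $x$ with the same initial value coincides with it.

The function $m(t)=\min_{b\in B}\|x(t)-D_tb\|_0^2$ is Lipschitz and is initially zero. Let $t$ be an interior point at which $m$ is differentiable and the equation holds, and put $b=b(t,x(t))$. We have $m(s)\le\|x(s)-D_sb\|_0^2$, with equality at $s=t$. Hence

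$$\dot m(t)=2\bigl\langle x(t)-D_tb,\ \dot x(t)-\dot\theta(t)(I-D)b\bigr\rangle_0=0 .$$

So $m\equiv0$, that is, $x(t)=D_tb(t,x(t))$. The equation now gives

$$\frac d{dt}\xi_i(x)=\frac{\dot\delta_i}{\delta_i}\,\xi_i(x).$$

Thus $\xi_i(x)/\delta_i$ is constant for every $i$, and $x(t)=D_tb_0$.

4° *The middle interval.* The substitution $y_i(t)=\xi_i(x(1+t))/d_i$ identifies the solutions on $[1,2]$ starting at $Da$ with the solutions of $F$ starting at $\xi(a)$. Its inverse is $x(1+t)=\sum_id_iy_i(t)e_i$. This series and its derivative converge uniformly, by the choice of the $d_i$.

The solutions starting in $A$ are therefore exactly the curves $x_z$, $z\in G$, obtained from the $y_z$. At times $0,1,2,3$ they pass through

$$\pi(z),\qquad D\pi(z),\qquad Dg(z),\qquad g(z).$$

5° *Conclusion.* Choose a closed ball $B'$ containing all points within distance $3\sup\|f\|$ of $A$. By Fact 2, the convex compactum $\xi(B')$ is a retract of $\mathbb R^{\mathbb N}$. This yields a continuous retraction $\rho:\mathcal X_w\to B'_w$. The field $f(t,\rho(x))$ is continuous on all of $[0,3]\times\mathcal X_w$, and has the same solutions from $A$.

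Finally, the bijection $x_z\mapsto z$ is continuous, because $z$ depends continuously on $x_z(1+t_*)\in\mathcal X_w$. Since $\Delta(A)$ is compact, it is a homeomorphism. □

**COROLLARY 1.** Suppose that $\dim\mathcal X=\infty$. Fix $a\in\mathcal X$ and a non-empty weakly compact set $A$.

(i) A space is homeomorphic to $\Delta(a)$ for some $\Gamma$ satisfying Assumptions 1–4 if and only if it is an $R_\delta$-set.

(ii) A subset of $\mathcal X_w$ equals $R(a)$ for some such $\Gamma$ if and only if it is a continuous image of an $R_\delta$-set.

(iii) For every such $\Gamma$, there is a bounded weakly continuous equation with the same attainable set from each point of $A$.

(iv) Every continuous map $A_w\to\mathcal X_w$ is the time-$T$ map of a bounded weakly continuous equation whose solutions from $A$ are unique.

*Proof.* For (i) and (ii), apply Theorem 2 over $\{a\}$. For (iii) take $G=\Delta(A)$, and for (iv) take $G=A$. □

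**Remark.** It is not enough in Theorem 2 that all the fibres of $\pi$ be $R_\delta$-sets. Let $A$ be convex and infinite-dimensional, so that it is homeomorphic to $Q$ by Keller's theorem (see [15]). Since $A\times Q$ is convex, the total space of any $R_\delta$-family over $A$ is an $R_\delta$-set. But Taylor [23] constructed a map onto $Q$ with $R_\delta$ fibres whose compact domain is not an $R_\delta$-set. Its inverse is a u.h.c. correspondence with $R_\delta$ values which cannot be realized as $\Delta$.

## 5 Attainable Curves in $\mathbb R^n$

A continuum is *tree-like* if, for every $\varepsilon>0$, it can be mapped onto a finite tree with fibres of diameter less than $\varepsilon$. We need a case of Pugh's theorem [18], and include a proof.

**LEMMA 4** (Pugh). Let $W_k\subset\mathbb R^n$ be smoothly embedded closed $n$-balls with $W_{k+1}\subset\operatorname{int}W_k$. Then $\bigcap_{k\ge1}W_k$ is the set attainable from $0$ for a bounded continuous field on $[0,1]\times\mathbb R^n$ which vanishes at $t=0,1$.

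*Proof.* We construct successive smooth isotopies, each stationary near its ends. Step $0$ takes $W_1$ to a round ball $B_1$ about $0$, of radius $1/4$ (Fact 5).

Suppose that $W_k$ has been taken to a round ball $B_k$ about $0$, of radius at most $4^{-k}$. By Fact 5, some smooth field $h$, compactly supported in $\operatorname{int}B_k$, takes the image of $W_{k+1}$ to a round ball about $0$. Step $k$ has two parts. The first is a radial isotopy, supported in $\operatorname{int}B_k$, which multiplies the image of $W_{k+1}$ by a small $\lambda>0$. The second is the flow of $\lambda h(t,x/\lambda)$. For small $\lambda$ both have speed $O(4^{-k})$, and $W_{k+1}$ arrives at a round ball $B_{k+1}$ of radius at most $4^{-k-1}$.

Run step $k$ on $[1-2^{-k},1-2^{-k-1}]$. The resulting field is smooth for $t<1$ and tends uniformly to zero as $t\to1$. Points of $\bigcap W_k$ tend to $0$. A point outside $W_k$ lies outside $B_k$ after step $k-1$, and never moves again. It remains to reverse time. □

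**THEOREM 3.** Let $n\ge4$ and $a\in\mathbb R^n$, and let $K\subset\mathbb R^n$ be a compactum of covering dimension at most $1$. The following are equivalent.

(a) $K=R(a)$ for some bounded continuous differential equation in $\mathbb R^n$.

(b) $K=R(a)$ for some $\Gamma$ satisfying Assumptions 1–4.

(c) $K$ is a continuous image of an $R_\delta$-set.

(d) $K$ is a continuous image of a tree-like continuum.

*Proof.* Clearly (a) implies (b), and (b) implies (c) by Theorem 1.

Assume (c). Factor a surjection from an $R_\delta$-set $Z_0$ as $Z_0\xrightarrow{m}Z\to K$, as in Fact 4. Then $Z$ is a continuum with $\dim Z\le1$, so it has maps $h$ into finite graphs with arbitrarily small fibres. The map $h\circ m$ is null-homotopic by Fact 3. It therefore lifts to the universal cover of the graph, which is a tree. The lift is constant on the fibres of $m$, since they are connected. Hence $h$ itself lifts, and $Z$ is tree-like. This proves (d).

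Assume (d), say $K=g(Z)$ with $Z$ tree-like. For $\varepsilon>0$, consider the maps $u\in C(Z,\mathbb R^n)$ such that $u(Z)$ lies in the interior of a smooth ball contained in the open $\varepsilon$-neighborhood of $u(Z)$. They form an open set. This set is dense: every $u$ can be approximated by a map onto an embedded polygonal tree, and such a tree has arbitrarily small smooth ball neighborhoods. Consequently Lemma 4 applies to $u(Z)$ for a residual set of maps $u$.

By Fact 4, injective maps are residual in $C(Z,\mathbb R^{n-1})$. Apply Baire's theorem in the product of the open balls of radius $4^{-k}$ about $g$, for $k\ge0$. We obtain maps $u^k$ in these balls such that Lemma 4 applies to $u^0(Z)$ and all the maps

$$(u^{k+1}_1,\dots,u^{k+1}_{i-1},u^k_{i+1},\dots,u^k_n),\qquad k\ge0,\ 1\le i\le n,$$

are injective.

Hence $n$ shears, each changing one coordinate, carry $u^k$ to $u^{k+1}$. Run them on $[1-2^{-k},1-2^{-k-1}]$. Their speeds are $O(2^{-k})$, so they form a bounded continuous field which carries $u^0$ to $g$. Precede it by a translation taking $a$ to $0$, and by the field of Lemma 4. This proves (a). □

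## 6 Differential Inclusions without Convexity

We call $\Gamma$ *bounded* if all its values lie in one ball. We call it *weakly continuous* if, for every $(t,x)$ and every weak neighborhood $U$ of $0$,

$$\Gamma(t',x')\subset\Gamma(t,x)+U\quad\text{and}\quad\Gamma(t,x)\subset\Gamma(t',x')+U$$

for all $(t',x')$ near $(t,x)$ in $[0,T]\times\mathcal X_w$. Such a correspondence is l.h.c. into $\mathcal X_w$.

**THEOREM 4.** (a) Let $\tau$ be the weak or the strong topology. If $\Gamma:[0,T]\times\mathcal X_w\twoheadrightarrow\mathcal X_\tau$ is bounded and l.h.c., with non-empty $\tau$-closed values, then $\Delta(a)\ne\emptyset$ for every $a$.

(b) Suppose that $\dim\mathcal X=\infty$. There are bounded correspondences $\Gamma_1,\Gamma_2$ for which $(*)$ with $a=0$ has no solution on any interval $[0,\delta]$, $\delta>0$. Their closed convex hulls satisfy Assumptions 1–4, and moreover:

- $\Gamma_1$ is weakly continuous and has non-empty strongly closed values;
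- $\Gamma_2$ satisfies Assumptions 2–4, is continuous on $[0,T]\times\mathcal X_s$ for the Hausdorff distance of the norm, and has points or compact plane arcs as values.

These statements cover all choices of the weak or strong topology for the domain, for the range, and for the closedness of the values. Part (a) follows the method of Antosiewicz–Cellina [2]; the new part is (b).

*Proof of* (a). Define $Y$ as in Section 2, with $\psi$ a constant bound for $\Gamma$. Let $\mathcal E=\mathcal X$ if $\tau$ is strong, and let $\mathcal E$ be the completion of $(\mathcal X,\|\cdot\|_0)$ if $\tau$ is weak. In both cases $\Gamma$ is l.h.c. with closed values in $\mathcal E$. For $y\in Y$, the set

$$\Phi(y)=\{v\in\mathcal L^1([0,T],\mathcal E)\mid v(t)\in\Gamma(t,a+y(t))\text{ a.e.}\}$$

is non-empty, closed and decomposable. Its elements are measurable as maps into $\mathcal X_s$, by Pettis' theorem.

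If $y_k\to y$ and $v\in\Phi(y)$, then $\operatorname{dist}_{\mathcal E}(v(t),\Gamma(t,a+y_k(t)))\to0$ a.e. Measurable selection and dominated convergence show that $\Phi$ is l.h.c. By Fact 6 it has a continuous selection $\sigma$. Schauder's theorem gives a fixed point $y\in Y$ of $y\mapsto\int_0^{\,\cdot}\sigma(y)$, and $a+y$ is a solution. □

*Proof of* (b). We may take $T=1$. We relabel the vectors $e_i$ freely, with different labels denoting different vectors, and mark the dual functionals by a star.

Given a list $v_0,v_1,\dots$ of these vectors, let $v(r)$ and $v^*(r)$, for $0\le r<\infty$, be the piecewise linear interpolations of $v_l$ and $v_l^*$. Put $v(\infty)=0$ and $v^*(\infty)=0$. By Fact 1, the map $v:[0,\infty]\to\mathcal X_w$ is bounded and continuous, and $v^*(r)\to0$ pointwise as $r\to\infty$. Also,

$$\|v^*(r)\|\le1,\qquad \|v(r)\|\ge\langle v^*(r),v(r)\rangle\ge\tfrac12\qquad(r<\infty).\tag{1}$$

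**Counter-Example 1.** The state will record the whole past of a control with values in the Cantor set $E=\{0,1\}^{\mathbb N}$. From this past we predict the present value of the control, and then forbid that value.

1° *Prediction.* Let $W$ be the set of measurable functions $w:[0,1]\to[0,1]$, with its compact weak\* topology. The map

$$M(t,w)=\Bigl(t,\Bigl(\int_0^ts^jw(s)\,ds\Bigr)_{j\ge0}\Bigr)$$

is continuous on $[0,1]\times W$, and it determines $t$ and $w|_{[0,t]}$. For $k\ge1$ put

$$P_k^1=\Bigl\{(t,w)\Bigm|\int_s^tw>(1-4^{-k})(t-s)\text{ for some }s\in[0,t)\Bigr\},$$

and define $P_k^0$ in the same way with $1-w$ in place of $w$. These sets are open and are unions of fibres of $M$. Let $U_k^b$ be the complement of the compact set $M(([0,1]\times W)\setminus P_k^b)$. Then $U_k^b$ is open and $M^{-1}(U_k^b)=P_k^b$.

2° *The correspondence.* We use vectors $e_{kj}$, for $k\ge1$ and $j\ge0$, and one list $(v_l)$. Put $m_k(x)=(2^{k+j}e_{kj}^*(x))_{j\ge0}$.

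In the metrizable product space of triples $(t,(m_k)_k,u)$, with $u\in E$, let $V$ be the open set on which

$$(t,m_k)\in U_k^{1-u_k}\quad\text{for some }k.$$

Let $d(t,x,u)$ be the distance from $(t,(m_k(x))_k,u)$ to the complement of $V$. Define

$$\varphi(t,x,u)=\sum_{k,j}2^{-k-j}t^ju_k\,e_{kj}+v\bigl(1/d(t,x,u)\bigr).$$

This map is bounded and continuous from $[0,1]\times\mathcal X_w\times E$ to $\mathcal X_w$. It determines $u$, since $u_k=2^ke_{k0}^*(\varphi)$.

Write $V(t,x)=\{u\in E\mid d(t,x,u)>0\}$, and put

$$\Gamma_1(t,x)=\begin{cases}\varphi(t,x,V(t,x))&\text{if }V(t,x)\text{ is dense in }E,\\ \varphi(t,x,E)&\text{otherwise.}\end{cases}$$

Each value is weakly dense in the weakly compact set $\varphi(t,x,E)$. Since $E$ is compact, $\Gamma_1$ is weakly continuous and its closed convex hull satisfies Assumptions 1–4.

The values are strongly closed. Only the first case needs proof. Any strong limit of points $\varphi(t,x,u^n)$, with $u^n\in V(t,x)$, has the form $\varphi(t,x,u)$ with $u^n\to u$. The double sums converge strongly, and hence so do the last terms. By (1) their limit is not zero, so $u\in V(t,x)$.

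3° *Non-existence.* Suppose that $x$ is a solution on $[0,\delta]$ with $x(0)=0$. Then $\dot x(t)=\varphi(t,x(t),u(t))$ with $u$ measurable. Extending $u$ by zero, we have $(t,m_k(x(t)))=M(t,u_k)$. Put

$$S_k^b=\{t\le\delta\mid u_k(t)=b\},\qquad O_k^b=\{t\le\delta\mid(t,u_k)\in P_k^b\}.$$

By Lebesgue's density theorem, $O_k^b$ contains almost all of $S_k^b$. By Fact 7, $\operatorname{meas}O_k^b\le(1-4^{-k})^{-1}\operatorname{meas}S_k^b$. Therefore

$$\sum_{k,b}\operatorname{meas}(O_k^b\setminus S_k^b)\le\sum_k2\cdot4^{-k}\delta=\tfrac23\delta .$$

So, on a set of times of positive measure, $t\in O_k^b$ is equivalent to $u_k(t)=b$ for all $k$ and $b$. At such a time $V(t,x(t))=E\setminus\{u(t)\}$. This set is dense, so $\dot x(t)\notin\Gamma_1(t,x(t))$, a contradiction.

**Counter-Example 2.** Stage $k$ will take place on $J_k=[2^{-k},2^{-k+1}]$. It will produce a number in $(0,1]$ which is at most half the number produced by the preceding stage $k+1$.

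1° *The correspondence.* Stage $k$ uses three vectors $e_{k1},e_{k2},e_{k3}$ and its own list, with interpolations $v_k(r)$ and $v_k^*(r)$. Put

$$\zeta_k(x)=4^k\bigl(e_{k1}^*(x),e_{k2}^*(x)\bigr),\qquad q_k(x)=\max\{0,4^ke_{k3}^*(x)\},$$

$$\Lambda_k(x)=\min\Bigl\{1,\ \Bigl(q_{k+1}(x)+4^k\bigl|\langle v_k^*(1/q_{k+1}(x)),x\rangle\bigr|\Bigr)^{1/2}\Bigr\}.$$

The square root serves as an amplifier, as in Dieudonné's example [6]. The function $\Lambda_k$ is weakly continuous on the weakly open set $\{q_{k+1}>0\}$, and is zero elsewhere. It is strongly continuous everywhere, because $v_k^*(r)$ is bounded and tends pointwise to zero.

On each half of $J_k$, let $s(t)$ be a $C^1$ clock increasing from $0$ to $1$, with $\dot s\le2^{k+2}$ and with $\dot s=0$ exactly at the two ends. On the first half put

$$\Gamma_2(t,x)=4^{-k}\dot s(t)\,\bigl\{4\Lambda_k(x)\,v_k(1/q_{k+1}(x))\bigr\}.$$

On the second half put

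$$\Gamma_2(t,x)=4^{-k}\dot s(t)\,\bigl\{u\,e_{k1}+(u^2-\tfrac12)e_{k2}+\min(1,|\zeta_k(x)|)\,e_{k3}\bigm|u\in I_k(t,x)\bigr\},$$

where

$$I_k(t,x)=\Lambda_k(x)\cos\frac{4s(t)}{q_{k+1}(x)}+(1-\Lambda_k(x))[-1,1],$$

and $I_k=[-1,1]$ when $q_{k+1}(x)=0$. Finally, put $\Gamma_2(0,x)=\{0\}$. Every value is a point or a parabolic arc.

2° *Continuity.* The values shrink uniformly to $\{0\}$ at the ends of the half-intervals, and they are $O(2^{-k})$ on $J_k$. So only the points with $q_{k+1}(x)=0$ need attention.

At such a point, strong Hausdorff continuity follows from $\Lambda_k\to0$. Weak upper hemi-continuity holds on the first half because $v_k(r)\to0$ weakly. It holds on the second half because $I_k$ takes its largest possible value $[-1,1]$ there. Thus $\Gamma_2$ is jointly u.h.c. in the weak topologies and satisfies Assumptions 2–4. Its convex hull satisfies Assumptions 1–4.

3° *Non-existence.* Suppose that $x$ is a solution on $[0,\delta]$ with $x(0)=0$, and consider any $k$ with $J_k\subset[0,\delta]$. The coordinates of stage $k$ are zero before $J_k$ and constant after it. On the second half of $J_k$, in the clock $s$,

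$$\frac{d\zeta_k}{ds}=\bigl(u,u^2-\tfrac12\bigr)\ne0\quad\text{a.e.}$$

Hence the final value of $q_k$ is

$$\bar q_k=\int_0^1\min(1,|\zeta_k|)\,ds\in(0,1].$$

The same holds for $\bar q_{k+1}$, which is the value of $q_{k+1}(x)$ throughout $J_k$.

On the first half of $J_k$, the quantity $P=4^k\langle v_k^*(1/\bar q_{k+1}),x\rangle$ starts at $0$, and $dP/ds\ge2\Lambda_k$ by (1). As long as $\Lambda_k<1$, we have $\Lambda_k^2=\bar q_{k+1}+P>0$, and so $d\Lambda_k/ds\ge1$. Thus $\Lambda_k=1$ at the end of the first half and throughout the second.

On the second half, therefore, $u=\cos\nu s$ with $\nu=4/\bar q_{k+1}$. This gives

$$\zeta_k=\Bigl(\frac{\sin\nu s}{\nu},\ \frac{\sin2\nu s}{4\nu}\Bigr),\qquad\text{so}\qquad \bar q_k\le\frac2\nu=\frac{\bar q_{k+1}}2 .$$

By iteration, $0<\bar q_k\le2^{-l}$ for every $l$, which is impossible. □

## Appendix

### Results Used in the Text

**FACT 1** (Ovsepian–Pełczyński [17]). A separable Banach space has a biorthogonal system $(e_i,\xi_i)$ with $\|\xi_i\|=1$ and $\sup\|e_i\|<\infty$, such that the $e_i$ span a dense subspace and the $\xi_i$ separate points. In infinite dimension it follows that $\xi_i\to0$ pointwise and, if the space is reflexive, that $e_i\to0$ weakly.

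**FACT 2** (Dugundji [7]). A continuous map from a closed subset of a metrizable space into a convex subset $C$ of a locally convex space extends to a continuous map of the whole space into $C$.

**FACT 3** (Hyman [14]). A compactum in $Q$ is an $R_\delta$-set if and only if it is contractible in each of its neighborhoods. In particular it is connected, and every map from it into a finite graph is null-homotopic.

**FACT 4** (for the statements on dimension, see [13]). A continuous surjection of compacta $Z_0\to K$ factors into surjections of compacta $Z_0\to Z\to K$, the first with connected fibres and the second with totally disconnected fibres. One has $\dim Z\le\dim K$. If $\dim Z\le1$, then $Z$ has maps into finite graphs with arbitrarily small fibres, and the injective maps form a dense $G_\delta$ in $C(Z,\mathbb R^m)$ for $m\ge3$.

**FACT 5** (the disc theorem; [12], Chapter 8). Any two smoothly embedded closed $n$-balls in a connected open subset of $\mathbb R^n$ are carried onto one another by a smooth isotopy with compact support in that subset.

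**FACT 6** (Fryszkowski [9]). Let $\mathcal E$ be a separable Banach space. An l.h.c. correspondence from a compactum to $\mathcal L^1([0,T],\mathcal E)$ with non-empty closed decomposable values has a continuous selection. Here a set is *decomposable* if, with $v$ and $w$, it contains $1_Sv+1_{S^c}w$ for every measurable $S$.

**FACT 7** (F. Riesz [20]). If $0\le w\in\mathcal L^1(\mathbb R)$ and $\lambda>0$, then

$$\operatorname{meas}\Bigl\{t\Bigm|\int_s^tw>\lambda(t-s)\text{ for some }s<t\Bigr\}\le\frac1\lambda\int w .$$
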